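# A SHORT CONVERGENCE PROOF FOR TONE'S ACTIVE-SET INTERIOR POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Tone's theorem on the active-set potential reduction method for linear programming. For a problem with $n$ variables and $m$ independent equations, started from an interior feasible pair of potential $O(\sqrt nL)$, the method brings the duality gap below $2^{-L}$ in $O(\sqrt nL)$ iterations. An iteration takes $O(mn^2)$, hence $O(n^3)$, arithmetic operations apart from its line searches, which Tone's count also leaves out. The algorithm and its constants are unchanged. The proof bounds the change of the potential by the change of a separable barrier, and then makes three substitutions in one elementary inequality. It also gives an explicit step size for which the same bounds hold without any line search.

**Key words:** Linear programming, potential reduction, active set, logarithmic barrier.

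## 1 Introduction

Potential functions have been a main tool for analyzing interior point methods since the work of Karmarkar [4]. With the primal-dual potential of Tanabe [6] and Todd and Ye [7], algorithms needing $O(\sqrt nL)$ iterations were obtained by Ye [10] and Freund [1]. Tone [9] proved that this bound survives when the search direction is computed from an *active set* of constraints, which is enlarged whenever progress is insufficient. (See Kaliski and Ye [3] for related techniques and experiments.)

Our aim is to simplify the proof of this result, Theorem 1 of [9]. The original proof uses eleven lemmas, four of them quoted, and tracks extreme eigenvalues as the active set grows. The eigenvalues can be avoided: an accepted dual step makes progress by definition, so it suffices to show that a step is accepted once all constraints are active.

The primal step needs more care. The simplest earlier treatments known to us are those of the corresponding step in the method with all constraints (see Goemans [2] and Ye [11]). Like [9], they split the potential into a gap term and a centrality term. The new gap is bounded by the Cauchy–Schwarz inequality, the old centrality by the arithmetic-geometric mean inequality, and the new centrality by a second order estimate. We remove this splitting and never estimate the new gap. The inequality that handles the dual step handles the primal step as well.

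The ingredients are classical. The estimates of the logarithm go back to [4]. Our function $H$ is the primal-dual barrier used by Roos, Terlaky and Vial [5], and Tone [8] had already connected barrier methods with Ye's analysis. The dual step calculation and the final iteration count are the usual ones [1, 2, 10]. The direction, the primal variable and the use of rank-one updates are from [9]. Our contribution is the reduction of both steps to Lemmas 1 and 2, and in particular the proof of Lemma 4.

Section 2 states the problem and proves those two lemmas. Sections 3 and 4 define the direction and the primal variable, and Section 5 recalls the algorithm. Section 6 proves the theorem. Section 7 removes the line search.

## 2 Problem and Potential Function

Consider the pair of linear programs

$$\langle P\rangle\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad \langle D\rangle\quad \max\{b^Ty : s=c-A^Ty\ge 0\},$$

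with $A\in R^{m\times n}$. A feasible pair $(x,s)$ is *interior* if $x>0$ and $s>0$. Its duality gap is $x^Ts=c^Tx-b^Ty$. We write $e$ for the all-ones vector, $A_j$ for a column of $A$, and $\|\cdot\|$ for the Euclidean norm. The diagonal matrices of $x,s,v$ are $X,S,V$.

Of the assumptions in [9], we keep the following:

1. $A$ has rank $m$;
2. an interior feasible pair $(x^0,s^0)$ is given, together with its $y^0$;
3. $c^Tx$ is not constant on the feasible region of $\langle P\rangle$.

The third serves only to make the exact line search well defined (Remark 6.1).

Fix $\nu\ge1$ and put $\rho=n+\nu\sqrt n$. The *primal-dual potential* is

$$\phi(x,s)=\rho\ln(x^Ts)-\sum_{j=1}^n\ln(x_js_j), \tag{2.1}$$

with $\phi=+\infty$ unless $x,s>0$. Since $x_js_j\le x^Ts$ for positive $x,s$,

$$\phi(x,s)\ge\nu\sqrt n\,\ln(x^Ts). \tag{2.2}$$

For a vector $v>0$, define

$$H(v)=\sum_{j=1}^n(v_j-1-\ln v_j). \tag{2.3}$$

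Then $H(e)=0$, and $H\ge0$ because $\ln t\le t-1$.

**Lemma 1** *Let $x,s,x',s'>0$. Put $\tau=x^Ts/\rho$, $v=Xs/\tau$ and $w=X's'/\tau$. Then*

$$\phi(x',s')-\phi(x,s)\le H(w)-H(v).$$

**Proof.** The left side equals $\rho\ln(e^Tw/\rho)-\sum_j\ln w_j+\sum_j\ln v_j$. Its first term is at most $e^Tw-\rho=e^Tw-e^Tv$. $\square$

**Lemma 2** *If $v>0$ and $\|h\|\le0.4$, then $e+h>0$ and*

$$H(V(e+h))-H(v)\le(v-e)^Th+0.8\|h\|^2.$$

**Proof.** Every $|h_j|$ is at most $0.4$, so $e+h>0$. The left side equals $(v-e)^Th+\sum_j\bigl(h_j-\ln(1+h_j)\bigr)$. For $|t|\le0.4$, the power series of the logarithm gives

$$t-\ln(1+t)\le t^2\Bigl(\frac12+\frac{0.4+0.4^2+\cdots}{3}\Bigr)=\frac{13}{18}\,t^2\le0.8\,t^2.\qquad\square$$

## 3 Active Set and Direction

Let $(x,y,s)$ be the current interior feasible point, and put

$$\tau=x^Ts/\rho,\qquad v=Xs/\tau,\qquad g=AS^{-1}e-b/\tau. \tag{3.1}$$

From these definitions and $b=Ax$,

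$$e^T(v-e)=\nu\sqrt n,\qquad g=AS^{-1}(e-v). \tag{3.2}$$

An *active set* is a subset $\beta$ of $J=\{1,\dots,n\}$ whose columns span $R^m$. Its complement is $\bar\beta$, and subscripts select the corresponding columns or entries. Each iteration begins with $\beta=\{j:s_j\le\mu\}$, where $\mu$ is the least number for which these columns span $R^m$.

For any active set, $\Gamma=A_\beta S_\beta^{-2}A_\beta^T$ is positive definite. Define

$$d=\Gamma^{-1}g,\qquad q=S^{-1}A^Td. \tag{3.3}$$

The dual variables move along the ray

$$y(\gamma)=y-\gamma d,\qquad s(\gamma)=c-A^Ty(\gamma)=S(e+\gamma q). \tag{3.4}$$

## 4 Primal Variable

Let $p$ be the active part of $q$, and let $\hat x$ be the associated primal candidate:

$$p_\beta=q_\beta,\qquad p_{\bar\beta}=0,\qquad \hat x=\tau S^{-1}(e-p). \tag{4.1}$$

These are the vectors $p$ and $x^1$ of [9, Section 4].

**Lemma 3** *For every active set, $A\hat x=b$ and $(v-e)^Tq=-\|p\|^2$.*

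**Proof.** By (3.2) and (3.3),

$$AS^{-1}p=\Gamma d=g=AS^{-1}(e-v). \tag{4.2}$$

Hence $A\hat x=\tau AS^{-1}v=Ax=b$. Multiplying (4.2) by $d^T$ gives $q^T(e-v)=q^Tp=\|p\|^2$. $\square$

## 5 Algorithm

In this notation, Tone's algorithm repeats the following iteration until $x^Ts<2^{-L}$.

**Algorithm A**

1. Compute $\tau$, $g$ and the initial active set $\beta$ of Section 3.
2. Compute $d$, $q$ and $p$ for the current $\beta$.
3. If $\|p\|<0.4$, replace $x$ by $\hat x$ and end the iteration (*primal step*).
4. Otherwise find $\gamma^*=\operatorname{argmin}_{\gamma>0}\phi(x,s(\gamma))$. If $\phi(x,s(\gamma^*))\le\phi(x,s)-0.05$, replace $(y,s)$ by $(y(\gamma^*),s(\gamma^*))$ and end the iteration (*dual step*).
5. Otherwise move an index of smallest slack from $\bar\beta$ to $\beta$, and return to step 2.

In [9], step 4 is written with the dual potential $\rho\ln(c^Tx-b^Ty)-\sum_j\ln s_j$, whose gradient in $y$ is $g$. This function differs from $\phi$ by $\sum_j\ln x_j$, which is constant during the search. The minimizer and the test are therefore the same.

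## 6 Convergence

**Lemma 4 (primal step)** *If $\|p\|<0.4$, then $\hat x$ is interior feasible and $\phi(\hat x,s)\le\phi(x,s)-0.144$.*

**Proof.** Lemma 2 at the point $e$, with $h=-p$, gives $e-p>0$ and

$$H(e-p)\le0.128.$$

Thus $\hat x>0$, and $A\hat x=b$ by Lemma 3. Next apply Lemma 2 at the point $v$, with $h=-0.4\,e/\sqrt n$. By $H\ge0$ and (3.2),

$$-H(v)\le-0.4\nu+0.128.$$

Since $\hat Xs/\tau=e-p$, Lemma 1 bounds the change of $\phi$ by the sum of these two left sides. This sum is at most $0.256-0.4\nu\le-0.144$. $\square$

**Lemma 5 (dual step)** *Let $\|p\|\ge0.4$ and $\gamma=0.1/\|p\|^2$. If*

$$\|\gamma q\|\le1/4, \tag{6.1}$$

*then $s(\gamma)>0$ and $\phi(x,s(\gamma))\le\phi(x,s)-0.05$. Condition (6.1) holds when $\beta=J$.*

**Proof.** By (3.4) and (6.1), $s(\gamma)>0$ and $Xs(\gamma)/\tau=V(e+\gamma q)$. Lemma 1, Lemma 2 with $h=\gamma q$, and Lemma 3 give

$$\phi(x,s(\gamma))-\phi(x,s)\le-\gamma\|p\|^2+0.8\|\gamma q\|^2\le-0.1+0.05.$$

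If $\beta=J$, then $q=p$ and $\|\gamma q\|=0.1/\|p\|\le1/4$. $\square$

We can now prove Tone's theorem. As in [9], the one-dimensional minimizations of step 4 are not included in the operation count.

**Theorem 1** *Under the assumptions of Section 2, let $1\le\nu=O(1)$ and $\phi(x^0,s^0)=O(\sqrt nL)$. Then Algorithm A keeps its iterates interior feasible and stops after $O(\sqrt nL)$ iterations. Apart from its line searches, each iteration takes $O(mn^2)$, hence $O(n^3)$, arithmetic operations.*

**Proof.** If step 4 is reached with $\beta=J$, its test succeeds, because $\gamma^*$ is at least as good as the step of Lemma 5. Since $|\beta|\ge m$ initially, each iteration ends in a primal or a dual step after at most $n-m$ additions to $\beta$.

Either step preserves interior feasibility and lowers $\phi$ by at least $0.05$. For a primal step this is Lemma 4, and for a dual step it follows from (3.4) and the test in step 4. By (2.2), the gap after $k$ iterations satisfies

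$$\nu\sqrt n\,\ln(x^Ts)\le\phi(x^0,s^0)-k/20.$$

It is below $2^{-L}$ once $k>20\bigl(\phi(x^0,s^0)+\nu\sqrt n\,L\ln2\bigr)$, which proves the iteration bound.

It remains to count operations. Sorting the slacks, finding the initial $\beta$ by Gaussian elimination, and forming and inverting $\Gamma$ take $O(n\log n+m^2n)$ operations. Adding an index $j$ replaces $\Gamma$ by $\Gamma+aa^T$ with $a=A_j/s_j$. The Sherman–Morrison formula

$$(\Gamma+aa^T)^{-1}=\Gamma^{-1}-\frac{(\Gamma^{-1}a)(\Gamma^{-1}a)^T}{1+a^T\Gamma^{-1}a}$$

updates the inverse in $O(m^2)$ operations. Given $\Gamma^{-1}$, the vectors in steps 2–4 cost $O(mn)$. There are at most $n-m+1$ passes and $m\le n$, so the total is $O(mn^2)$. $\square$

**Remark 6.1**

The statement of Algorithm A presupposes that the minimum in step 4 is attained. To verify this, let $K=\{\gamma\ge0:\phi(x,s(\gamma))\le\phi(x,s)\}$. On $K$ the gap is bounded above by (2.2). Hence $s(\gamma)$ is bounded, and so is $\gamma$, because $q\ne0$.

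By weak duality the gap is at least $c^Tx-z^*$, where $z^*$ is the optimal value. This number is positive by assumption 3, since $x$ is interior. By (2.1), every $s_j(\gamma)$ is then bounded away from zero on $K$. Thus $K$ is compact and contains a minimizer. The minimizer is positive, because the derivative at $\gamma=0$ is $(v-e)^Tq=-\|p\|^2<0$.

**Remark 6.2**

The lemmas use only that $A_\beta$ has rank $m$. The iteration bound therefore holds for any initial active set and any order of additions. In particular, it covers the basis strategy of [9, Section 7].

## 7 An Explicit Step Size

Lemma 5 allows us to dispense with the line search. Let **Algorithm B** be Algorithm A with step 4 replaced by the following.

4′. Otherwise put $\gamma=0.1/(p^Tp)$. If $\gamma^2q^Tq\le1/16$, replace $(y,s)$ by $(y(\gamma),s(\gamma))$ and end the iteration.

Given $\rho$ and the tolerance $2^{-L}$, this algorithm uses only the four arithmetic operations and comparisons.

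**Corollary 1** *Under the hypotheses of Theorem 1, Algorithm B stops after $O(\sqrt nL)$ iterations. Each iteration takes $O(mn^2)$ arithmetic operations and comparisons in total.*

**Proof.** The test in step 4′ is (6.1). By Lemma 5 it succeeds when $\beta=J$, and every accepted step is interior feasible and lowers $\phi$ by at least $0.05$. These are the only properties of step 4 used for the iteration bound in Theorem 1. Step 4′ costs $O(n)$, so the operation count now covers the whole iteration. $\square$

## 8 Conclusion

After Lemma 1, the convergence of Tone's method rests on three substitutions in Lemma 2. The choices $h=-p$ and $h=-0.4\,e/\sqrt n$ settle the primal step, and $h=\gamma q$ settles the dual step. The active set enters only through Lemma 3 and the equality $p=q$ for $\beta=J$. Neither eigenvalue bounds nor separate estimates of the new gap and centrality are needed.
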